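# Exact Approximation Thresholds for Risk-Averse Quadratic Two-Stage Optimization with a Random Hessian on a Box

Claude

*Autonomous unpublished manuscript*

**Abstract** Sun, Liao and Rodrigues reformulate quadratic two-stage problems with a worst-case expectation as conic programs, assuming that the second-stage dual constraints do not depend on the random vector. We determine what can be achieved without that assumption when costs are nonnegative and only the recourse Hessian is random. The Hessian is affine on a box and stays within a fixed relative distance $\rho<1$ of its central value. Assuming P $\ne$ NP, we find the exact threshold for polynomial-time approximation of the optimal value in three cases. For polyhedral recourse it is the Kantorovich constant $1/(1-\rho^2)$, whatever fixed order of moments is prescribed. For unconstrained recourse with mean zero it is a smaller explicit constant involving $\pi$, attained by a semidefinite program. For unconstrained recourse with empirical moments up to order $k\ge2$ it is a Chebyshev ratio, attained by the sample average.

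**Keywords** Distributionally robust optimization · quadratic recourse · moment problems · hardness of approximation

**Mathematics Subject Classification (2020)** 90C15 · 90C22 · 90C60

## 1 Introduction

A two-stage decision is judged by its immediate cost and by the cost of a later correction, which depends on a random vector $\tilde z$. If the law of $\tilde z$ is only known to lie in a set $\mathcal P$, the largest expected cost over $\mathcal P$ is a coherent measure of the risk. This leads to

$$\text{(P)}\qquad \mathrm{OPT}=\min_{x\in X}\ f(x)+F(x),\qquad F(x)=\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[\psi(x,\tilde z)],$$

where $f$ is convex quadratic and

$$\psi(x,z)=\max_{w\in\mathcal W}\Big\{w'(h-Tx)-\tfrac12w'H(z)w\Big\},\qquad H(z)=H_0+\sum_{m=1}^Zz_mH_m. \tag{1}$$

Sun, Liao and Rodrigues [22] give an exact conic reformulation of (P) for the ambiguity sets of Wiesemann, Kuhn and Sim [23]. They also let $h$, $T$ and $\mathcal W$ be random, but the random Hessian is what separates their model from the linear ones. Their main hypothesis, *strong dual affine feasibility*, makes the dual constraints of (1) independent of $z$. If only the Hessian is random, it forces $H_mv=0$ for all $m\ge1$ and all dual feasible $v$, so the cost is not random at all. We ask how far the result extends once this hypothesis is dropped.

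Exact evaluation of worst-case expectations is NP-hard in several related models [4, 5], and copositive reformulations are known for linear recourse [11]. Rocha and Kuhn [21] bound quadratic stochastic programs with random recourse by primal and dual decision rules, and Marandi et al. [16] approximate hard robust quadratic constraints. We know of no earlier result that identifies the best possible approximation factor for a random Hessian.

We take $\tilde z\in[-1,1]^Z$, assume nonnegative costs, and suppose that $(1-\rho)H_0\preceq H(z)\preceq(1+\rho)H_0$ for a fixed rational $\rho\in(0,1)$. Define $q\in(0,1)$ by $\rho=2q/(1+q^2)$, and put

$$\Gamma_k=\Big(\frac{1+q^{k+1}}{1-q^{k+1}}\Big)^2,\qquad
\gamma^*=\begin{cases}\dfrac{1-2\rho^2/\pi}{1-\rho^2}&\text{if }1+\rho+\rho^2\le\pi/2,\\[3mm]
\dfrac{2\big(\sqrt{\rho+\pi/2}-\rho\big)^2}{\pi(1-\rho)}&\text{otherwise.}\end{cases}$$

Our main result, Theorem 2, states that the following factors can be approached in polynomial time, and that approximating OPT within any smaller factor is NP-hard. The order $k$ is fixed.

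| Recourse set | Prescribed information | Threshold | Attained by |
|---|---|---|---|
| polyhedron containing $0$ | empirical moments up to order $k\ge1$ | $\Gamma_1=1/(1-\rho^2)$ | mean-value problem |
| whole space | mean zero | $\gamma^*$ | a semidefinite program |
| whole space | empirical moments up to order $k\ge2$ | $\Gamma_k$ | sample average problem |

For $\rho=4/5$ one has $\Gamma_1\approx2.78$, $\gamma^*\approx1.74$, $\Gamma_2\approx1.65$ and $\Gamma_3\approx1.28$. Higher moments thus reduce the unavoidable error geometrically for unconstrained recourse, and do not reduce it at all for polyhedral recourse. The first row with $k=1$ and the second row lie within the framework of [22].

The inequalities behind the first and third upper bounds are classical [10, 17], and Chebyshev polynomials are known to give lower bounds in oracle models [18]. Our contributions are the semidefinite approximation with factor $\gamma^*$ and the three matching NP-hardness results. The lower bounds concern the optimal value, which an exact or safe reformulation must deliver. They do not address finding a good $x$ without a bound on its cost.

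## 2 Ambiguity sets and structural assumptions

### 2.1 Notation

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. For $a,b\in\mathbb R^N$ we also use the normalized quantities $\langle a,b\rangle=a'b/N$ and $|a|=\langle a,a\rangle^{1/2}$, and the entrywise product $a\circ b$. A *sign vector* has entries $\pm1$. A list of sign vectors is *$k$-wise independent* if any $k$ or fewer coordinates of a uniformly chosen member are independent and unbiased. For fixed $k$ such lists can be built in time polynomial in the dimension [1]. All input data are rational.

### 2.2 Assumptions on the data

Let $\Omega=[-1,1]^Z$. We assume the following.

**(A1)** $H_0\succ0$, and $(1-\rho)H_0\preceq H(z)\preceq(1+\rho)H_0$ for all $z\in\Omega$.

**(A2)** $X$ is a nonempty polytope, $f\ge0$ on $X$, and $\mathcal W=\{w:Dw\le p\}$ with $p\ge0$.

Condition (A1) is a promise that the algorithms do not check. It holds with $\rho=(\kappa-1)/(\kappa+1)$ if all $H(z)$, $z\in\Omega$, have spectrum in $[1,\kappa]$, because then $H(z)\preceq\kappa H(-z)$. Condition (A2) makes both costs nonnegative.

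### 2.3 Assumptions on the set $\mathcal P$

The input contains a finite list of points of $\Omega$, called the sample, with empirical law $\hat{\mathbb P}$. Let $\mathcal P_k$ be the set of laws on $\Omega$ that agree with $\hat{\mathbb P}$ on all polynomials of degree at most $k$. We consider three classes of problems.

- $(\mathrm C_k)$, $k\ge1$: $\mathcal P=\mathcal P_k$, and $\mathcal W$ is as in (A2).
- $(\mathrm U_1)$: $\mathcal P$ consists of all laws on $\Omega$ with mean zero, and $\mathcal W$ is the whole space.
- $(\mathrm U_k)$, $k\ge2$: $\mathcal P=\mathcal P_k$, and $\mathcal W$ is the whole space.

The sets with $k=1$ have the format of [23]. Those with $k\ge2$ prescribe higher moments exactly and in general go beyond it.

A class has *approximation threshold* $\gamma$ if two conditions hold. For each $\gamma'>\gamma$, a polynomial-time algorithm returns $x\in X$ and a number $v$ with $f(x)+F(x)\le v\le\gamma'\,\mathrm{OPT}$. For each $\gamma'\in[1,\gamma)$, it is NP-hard to compute a number in $[\mathrm{OPT},\gamma'\,\mathrm{OPT}]$.

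### 2.4 Two inequalities and three gap theorems

**Lemma 1** (a) (Nesterov [19]) *If $M\succeq0$ and $m=\max_{z\in\Omega}z'Mz$, then*
$$m\le\min\Big\{\sum_i d_i:\operatorname{Diag}(d)\succeq M\Big\}\le\frac\pi2m.$$

(b) (Grothendieck's inequality, see [15]) *If $|a'Mb|\le1$ for all sign vectors $a,b$, then $|\sum_{i,j}M_{ij}\langle u_i,v_j\rangle|\le2$ for all vectors $u_i,v_j$ in the unit ball of a real Hilbert space.*

**Lemma 2** *For each fixed $\varepsilon>0$, the following can be computed in polynomial time from a 3-CNF formula $\mathcal F$.*

(a) [2, 20] *A bipartite graph on $V_1\cup V_2$, regular on the side $V_2$, with a map $\phi_{ij}:\{1,\dots,K_1\}\to\{1,\dots,K_2\}$ for each edge. If $\mathcal F$ is satisfiable, some labeling $a$ has $\phi_{ij}(a_i)=a_j$ on every edge. Otherwise every labeling has this property on at most an $\varepsilon$ fraction of the edges.*

(b) [12] *A list of triples $\{i,j,l\}$ of distinct indices, each with a sign $b$, defining the cubic form $\chi(y)=\operatorname{avg}\,b\,y_iy_jy_l$. Its maximum over sign vectors is at least $1-\varepsilon$ if $\mathcal F$ is satisfiable, and at most $\varepsilon$ otherwise.*

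(c) [6, 7] *An orthogonal projection $\Pi$ on $\mathbb R^N$. If $\mathcal F$ is satisfiable, $\Pi$ fixes some sign vector. Otherwise $|\Pi\zeta|^2\le2/\pi+\varepsilon$ for all $\zeta\in[-1,1]^N$.*

Part (c) is due to Briët, Regev and Saket. We use the form in [6, Theorem 3.1], whose matrix is the projection defined in equation (6) there. Its $L_2\to L_1$ bound gives the stated bound by duality.

## 3 Approximation of problem (P) by conic optimization problems

Write $r=h-Tx$. In the proofs of this section we change variables so that $H_0=I$. Then $H(z)=I-\rho A(z)$, where $A$ is linear and $\|A(z)\|\le1$ on $\Omega$. For unconstrained recourse,
$$2\psi(x,z)=r'(I-\rho A(z))^{-1}r.$$

The first lemma applies the matrix Kantorovich inequality [17] after freezing the multiplier of the constraint $w\in\mathcal W$.

**Lemma 3** *If $\mathbb P$ is a law on $\Omega$ with mean $\mu$, then*
$$\psi(x,\mu)\le\mathbb E_{\mathbb P}\psi(x,\tilde z)\le\Gamma_1\psi(x,\mu).$$

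**Proof.** The first inequality is Jensen's. Let $\bar H=H(\mu)$, let $\bar w$ solve (1) at $\mu$, and put $v=\bar H\bar w$ and $g=r-v$. Optimality gives $g'w\le g'\bar w$ on $\mathcal W$, and in particular $g'\bar w\ge0$. Therefore
$$\psi(x,z)\le g'\bar w+\tfrac12v'H(z)^{-1}v,$$
with equality at $z=\mu$. On $[1-\rho,1+\rho]$ we have $1-\rho^2\le\lambda(2-\lambda)\le1$. Hence
$$(1-\rho^2)\,\mathbb E\,H(\tilde z)^{-1}\preceq2I-\bar H\preceq\bar H^{-1},$$
and the claim follows. □

**Lemma 4** *For unconstrained recourse and $\mathcal P=\mathcal P_k$,*
$$\mathbb E_{\hat{\mathbb P}}\psi(x,\tilde z)\le F(x)\le\Gamma_k\,\mathbb E_{\hat{\mathbb P}}\psi(x,\tilde z).$$

**Proof.** Let $C_{k+1}$ be the Chebyshev polynomial of degree $k+1$, and put $\eta_k=1/C_{k+1}(1/\rho)=2/(q^{k+1}+q^{-k-1})$. Then
$$Q_k(\lambda)=\frac{1-\eta_kC_{k+1}(\lambda)}{1-\rho\lambda}$$
is a polynomial of degree $k$. Since $|C_{k+1}|\le1$ on $[-1,1]$,
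$$(1-\eta_k)\,2\psi(x,z)\le r'Q_k(A(z))r\le(1+\eta_k)\,2\psi(x,z). \tag{2}$$
The middle term has the same expectation under all members of $\mathcal P_k$, which include $\hat{\mathbb P}$. Finally, $(1+\eta_k)/(1-\eta_k)=\Gamma_k$. □

For the class $(\mathrm U_1)$ we need two functions on $[0,1]$:
$$L(t)=\frac1{1-\rho^2t},\qquad U(t)=\frac{1-\rho+\rho t}{(1-\rho)(1+\rho t)}.$$
Both are increasing, $L$ is convex and $U$ is concave. With $y=1+\rho t$,
$$\frac{U(t)}{L(2t/\pi)}=\frac{2}{\pi(1-\rho)}\Big(1-\frac\rho y\Big)\Big(\frac\pi2+\rho-\rho y\Big).$$
This is concave in $y$, and its maximum on $[1,1+\rho]$ is at $y=\min\{1+\rho,\sqrt{\rho+\pi/2}\}$. Substitution gives
$$\gamma^*=\max_{0\le t\le1}\frac{U(t)}{L(2t/\pi)}. \tag{3}$$

**Lemma 5** *In the class $(\mathrm U_1)$, let $H_0=I$, $\|r\|=1$ and $m=\max_{z\in\Omega}\|A(z)r\|^2$. Then $L(m)\le2F(x)\le U(m)$.*

**Proof.** Let $z$ attain $m$. The uniform law on $\{z,-z\}$ and Jensen's inequality give
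$$2F(x)\ge r'(I-\rho^2A(z)^2)^{-1}r\ge L(m).$$

The upper bound is a Gauss–Radau estimate [10]. For $\mathbb P\in\mathcal P$, define a law $\nu$ on $[-1,1]$ by $\int g\,d\nu=\mathbb E_{\mathbb P}[r'g(A(\tilde z))r]$. It has mean zero and some second moment $t\le m$. The function
$$Q(\lambda)=\frac1{1-\rho\lambda}\Big[1+\frac{\rho^3(1-\lambda)(\lambda+t)^2}{(1-\rho)(1+\rho t)^2}\Big]$$
is a quadratic polynomial, because the bracket vanishes at $1/\rho$. It majorizes $1/(1-\rho\lambda)$ on $[-1,1]$, with equality at $1$ and $-t$. The law with masses $t/(1+t)$ at $1$ and $1/(1+t)$ at $-t$ has the same first two moments as $\nu$. Hence
$$2\,\mathbb E_{\mathbb P}\psi\le\int Q\,d\nu=\frac{t}{(1+t)(1-\rho)}+\frac1{(1+t)(1+\rho t)}=U(t)\le U(m).\qquad\square$$

Let $t^*$ attain (3), and let $\ell(s)=c_0+c_1s$ be the tangent at $t^*$ to the function $\gamma^*L(2s/\pi)$, which is convex on $[0,\pi/2]$. On $[0,1]$ the function $U(s)-\gamma^*L(2s/\pi)$ attains its maximum $0$ at $t^*$. The concave function $U-\ell$ has the same value and derivative there, so it also has maximum $0$. Thus
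$$U\le\ell\ \text{ on }[0,1],\qquad \ell(s)\le\gamma^*L(2s/\pi)\ \text{ on }[0,\pi/2], \tag{4}$$
and $c_0,c_1>0$.

In the original coordinates let $V(x)=[H_1H_0^{-1}r,\dots,H_ZH_0^{-1}r]$, which is affine in $x$. Define the convex, semidefinite representable function
$$\Phi^*(x)=\frac{c_0}2r'H_0^{-1}r+\frac{c_1}2\min\left\{\sum_id_i:\begin{bmatrix}\operatorname{Diag}(d)&V(x)'\\V(x)&\rho^2H_0\end{bmatrix}\succeq0\right\}. \tag{5}$$

**Theorem 1** *Under (A1) and (A2), the inequalities $F\le\Phi\le\gamma F$ hold for*

- $\Phi(x)=\Gamma_1\psi(x,\mathbb E_{\hat{\mathbb P}}\tilde z)$ *and* $\gamma=\Gamma_1$ *in* $(\mathrm C_k)$,
- $\Phi=\Phi^*$ *and* $\gamma=\gamma^*$ *in* $(\mathrm U_1)$,
- $\Phi(x)=\Gamma_k\mathbb E_{\hat{\mathbb P}}\psi(x,\tilde z)$ *and* $\gamma=\Gamma_k$ *in* $(\mathrm U_k)$, $k\ge2$.

*In each case, minimizing $f+\Phi$ over $X$ achieves every factor above $\gamma$ in polynomial time.*

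**Proof.** The first and third items are Lemmas 3 and 4. For the second, homogeneity in $r$ lets us assume $H_0=I$ and $\|r\|=1$. Let $s$ be the minimum in (5). Since $\|V(x)z\|^2=\rho^2\|A(z)r\|^2$, a Schur complement and Lemma 1(a) give $m\le s\le\pi m/2$. By Lemma 5 and (4),
$$2F\le U(m)\le\ell(m)\le\ell(s)=2\Phi^*\le\gamma^*L(2s/\pi)\le\gamma^*L(m)\le2\gamma^*F.$$

Because $f\ge0$, a minimizer $x$ of $f+\Phi$ and the minimum $v$ satisfy $f(x)+F(x)\le v\le\gamma\,\mathrm{OPT}$. In the first and third cases this minimization is a convex quadratic program, after dualizing (1) in the first.

In the second case, round $c_0,c_1$ up to nearby rationals. Compute exactly $v_0=\min_X[f+\psi(\cdot,0)]$, which satisfies $v_0\le\mathrm{OPT}\le\Gamma_1v_0$. If $v_0=0$, its minimizer solves (P) by Lemma 3. Otherwise the ellipsoid method minimizes $f+\Phi^*$ over $X$ to within any fixed fraction of $v_0$ in polynomial time. □

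## 4 Reduction of satisfiability to problem (P)

All instances below have $X=\{0\}$ and $f=0$, so we write $\psi(z)$. In each reduction OPT is at least one constant if $\mathcal F$ is satisfiable, and at most another constant otherwise. Every factor below the ratio of these constants is then NP-hard to achieve.

### 4.1 Polyhedral recourse

Passing from Lemma 2(a) to norm maximization over a polytope is a known idea [3, 9]. We turn that polytope into a recourse cone, and include enough sign-changed copies of it to match all moments up to order $k$.

**Lemma 6** *For each $k\ge1$, every factor below $\Gamma_1$ is NP-hard in $(\mathrm C_k)$. This holds even if $\mathcal W$ is a cone and the prescribed moments are those of independent unbiased signs.*

**Proof.** Fix a small rational $\delta>0$ and apply Lemma 2(a) with $\varepsilon=\delta^4$. By adding unused labels we may assume that there is a Hadamard matrix $M$ of order $K_2$, with entries $\pm1$ and $M'M=K_2I$.

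Let $\Lambda$ be the set of families $\alpha=(\alpha_i)_{i\in V_1}$ of probability vectors on $\{1,\dots,K_1\}$. For $j\in V_2$, let $\omega_j(\alpha)$ be the law of $\phi_{ij}(a)$, where $ij$ is a random edge at $j$ and $a\sim\alpha_i$. The map
$$\zeta(\alpha)=(M\omega_j(\alpha))_{j\in V_2}\in\mathbb R^Z,\qquad Z=K_2|V_2|,$$
is linear in $\alpha$, and
$$|\zeta(\alpha)|^2=\operatorname{avg}_j\|\omega_j(\alpha)\|^2\le\operatorname{avg}_j\max_b\omega_j(\alpha)_b.$$
The right side is the expected fraction of satisfied edges when $V_1$ is labeled according to $\alpha$ and each $j$ receives its most likely label. Hence $|\zeta|\le\delta^2$ on $\Lambda$ if $\mathcal F$ is unsatisfiable. If $\mathcal F$ is satisfiable, a perfect labeling gives a vertex $\alpha^*$ of $\Lambda$ for which $\zeta^*=\zeta(\alpha^*)$ is a sign vector.

Take as the sample a $k$-wise independent list $\mathcal G$ in $\{\pm1\}^Z$. Let $\mathcal K$ be the polyhedral cone of families $\bar\alpha=(\alpha^g)_{g\in\mathcal G}$ with $\alpha^g\in\tau_g\Lambda$ and $\tau_g\ge0$. Here $\tau_g$ is the sum of the entries of $\alpha^g$ divided by $|V_1|$. Put
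$$u=\sum_gg\circ\zeta(\alpha^g),\qquad\tau=\sum_g\tau_g,\qquad R(\bar\alpha)^2=|u|^2+\delta^2\tau^2+\delta^2\|\bar\alpha\|^2/|V_1|,$$
so that $R$ is a Hilbert norm. The recourse variable is $w=(w_0,\bar\alpha)\in\mathbb R_+\times\mathcal K$, and the data are given by
$$h'w=w_0,\qquad w'H(z)w=w_0^2+R(\bar\alpha)^2-2\rho w_0\langle z,u\rangle.$$
Condition (A1) holds because $|2w_0\langle z,u\rangle|\le w_0^2+|u|^2$ on $\Omega$. Maximizing first over $\bar\alpha$ and then over $w_0$ gives
$$2\psi(z)=\frac1{1-\rho^2\beta(z)^2},\qquad\beta(z)=\max\{\langle z,u\rangle:\bar\alpha\in\mathcal K,\ R(\bar\alpha)\le1\}. \tag{6}$$

If $\mathcal F$ is unsatisfiable, then $|u|\le\delta^2\tau\le\delta R(\bar\alpha)$ on $\mathcal K$. Thus $\beta\le\delta$ on $\Omega$.

If $\mathcal F$ is satisfiable, let $\tilde z=g\circ\zeta^*$ with $g$ uniform in $\mathcal G$. This law is $k$-wise independent and so belongs to $\mathcal P_k$. Taking $\alpha^g=\alpha^*$ and all other blocks zero gives $u=\tilde z$ and $R^2=1+2\delta^2$. Thus $\beta(\tilde z)^2\ge1/(1+2\delta^2)$.

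By (6), the ratio between the two cases tends to $1/(1-\rho^2)$ as $\delta\to0$. □

### 4.2 Unconstrained recourse with mean zero

To match (3), one reduction must make three estimates tight: Nesterov's bound and both sides of Lemma 5. We obtain it by tensoring the quadratic gap of Lemma 2(c) with the cubic gap of Lemma 2(b).

**Lemma 7** *Every factor below $\gamma^*$ is NP-hard in $(\mathrm U_1)$.*

**Proof.** Apply Lemma 2(b) and (c) to the same formula. Let $1,\dots,n$ be the indices that occur in the triples. In this proof $\mathsf E$ denotes the average over a random triple, listed in random order as $(i,j,l)$, with its sign $b$.

*The instance.* Let $\mathcal U$ be the space of families $u=(u_i^1,u_i^2)_{i\le n}$ of vectors in $\mathbb R^N$, with inner product
$$(u,v)=\tfrac12\mathsf E\big[\langle u_i^1,v_i^1\rangle+\langle u_i^2,v_i^2\rangle\big]$$
and norm $\|\cdot\|_{\mathcal U}$. A point $z\in\Omega$ consists of $y\in[-1,1]^n$ and of vectors $\zeta_i^1,\zeta_i^2\in[-1,1]^N$ for $i\le n$. Define $v=v(z)\in\mathcal U$ and an operator $B=B(z)$, both linear in $z$, by
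$$v_i^1=\Pi\zeta_i^1,\quad v_i^2=\Pi\zeta_i^2,\qquad(Bu)_i^1=\mathsf E[by_lu_j^2\mid i],\quad(Bu)_i^2=\mathsf E[by_lu_j^1\mid i].$$
For all $u,\hat u\in\mathcal U$,
$$(u,B\hat u)=\tfrac12\mathsf E\big[by_l\big(\langle u_i^1,\hat u_j^2\rangle+\langle u_i^2,\hat u_j^1\rangle\big)\big]. \tag{7}$$
Since $i$ and $j$ are exchangeable, $B$ is self-adjoint. By the Cauchy–Schwarz inequality its norm is at most one. Every block of $v$, and hence every block of $Bv$, has normalized norm at most one.

Fix $t=s^2$ with $s\in[0,1]$ rational. For $w=(w_0,u)\in\mathbb R\times\mathcal U$ let $h'w=w_0$ and
$$w'H(z)w=w_0^2+(u,u)-\rho\big[2sw_0(v,u)+(1-t)(u,Bu)\big].$$
The bracket has absolute value at most
$$2s|w_0|\,\|u\|_{\mathcal U}+(1-s^2)\|u\|_{\mathcal U}^2\le w_0^2+\|u\|_{\mathcal U}^2,$$
so (A1) holds. A Schur complement gives
$$2\psi(z)=\frac1{1-\rho^2t\,\theta(z)},\qquad\theta(z)=\big(v,(I-cB)^{-1}v\big),\qquad c=\rho(1-t). \tag{8}$$

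*The satisfiable case.* Let $y^*$ and $\zeta^*$ be sign vectors with $\chi(y^*)\ge1-\varepsilon$ and $\Pi\zeta^*=\zeta^*$. For independent unbiased signs $g_1,g_2$, put
$$\zeta_i^1=g_1y_i^*\zeta^*,\qquad\zeta_i^2=g_2y_i^*\zeta^*,\qquad y=g_1g_2y^*.$$
This law has mean zero. At each of its four points, $\|v\|_{\mathcal U}=1$ and $(v,Bv)=\chi(y^*)$. Jensen's inequality for the spectral measure of $B$ at $v$ gives $\theta\ge1/(1-c(1-\varepsilon))$. Since
$$\Big(1-\frac{\rho^2t}{1-\rho(1-t)}\Big)^{-1}=U(t),$$
we obtain $2\,\mathrm{OPT}\ge U(t)-o(1)$ as $\varepsilon\to0$.

*The unsatisfiable case.* The form $\chi$ is odd and multilinear, so $|\chi|\le\varepsilon$ on $[-1,1]^n$. For $a,\hat a,y$ in this cube, polarization gives
$$6\,\mathsf E[b\,a_i\hat a_jy_l]=\operatorname*{avg}_{\sigma\in\{\pm1\}^3}\sigma_1\sigma_2\sigma_3\,\chi(\sigma_1a+\sigma_2\hat a+\sigma_3y).$$
Therefore $|\mathsf E[b\,a_i\hat a_jy_l]|\le27\varepsilon/6\le5\varepsilon$. Fix any $z\in\Omega$, and apply Lemma 1(b) to the two terms of (7) with $u=Bv$ and $\hat u=v$. This yields $\|Bv\|_{\mathcal U}^2\le10\varepsilon$. Lemma 2(c) gives $(v,v)\le2/\pi+\varepsilon$. Hence
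$$\theta=(v,v)+c\big(v,(I-cB)^{-1}Bv\big)\le\frac2\pi+\varepsilon+\frac{\sqrt{10\varepsilon}}{1-\rho},$$
and (8) gives $2\,\mathrm{OPT}\le L(2t/\pi)+o(1)$.

The error terms do not depend on $\mathcal F$. Taking $t$ close to $t^*$ and $\varepsilon$ small, we conclude by (3). □

### 4.3 Unconstrained recourse with higher moments

We first construct a cost that depends only on a parity and whose two values differ by the Chebyshev ratio.

**Lemma 8** *For $s\in[-1,1]^n$, let $S$ be the weighted cyclic shift $Se_j=s_je_{j+1}$, with indices modulo $n$. Then $H_n^{\rm cyc}(s)=I-\frac\rho2(S+S')$ satisfies (A1). If $s$ is a sign vector and $\sigma=s_1\cdots s_n$, then*
$$e_1'H_n^{\rm cyc}(s)^{-1}e_1=\frac{1+q^2}{1-q^2}\cdot\frac{1+\sigma q^n}{1-\sigma q^n}.$$
*The values for $\sigma=1$ and $\sigma=-1$ have ratio $\Gamma_{n-1}$.*

**Proof.** Condition (A1) follows from $\|S\|\le1$. For a sign vector, $S$ is orthogonal and $S^n=\sigma I$. Moreover $(1+q^2)H_n^{\rm cyc}=(I-qS)(I-qS^{-1})$, whence
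$$(H_n^{\rm cyc})^{-1}=\frac{1+q^2}{1-q^2}\sum_{j\in\mathbb Z}q^{|j|}S^j.$$
The entry $e_1'S^je_1$ is $\sigma^{j/n}$ if $n$ divides $j$, and zero otherwise. Summing the geometric series proves the formula. □

Next we tie a parity of $k+1$ coordinates to satisfiability, without letting the moments up to order $k$ reveal it. The method is additive secret sharing, as used for private circuits [14] and for proofs whose small parts can be simulated [8, 13]. Here we need exactly $k+1$ shares, with every check enforced by second moments.

**Lemma 9** *Fix $k\ge2$ and write $\sigma(z)=z_1\cdots z_{k+1}$. From $\mathcal F$ one can compute in polynomial time a sample of sign vectors with the following properties.*

(a) *If $\mathcal F$ is satisfiable, some law in $\mathcal P_k$ is carried by sign vectors with $\sigma=1$.*

(b) *Otherwise every law in $\mathcal P_k$ is carried by sign vectors with $\sigma=-1$.*

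**Proof.** Let $\xi_1,\dots,\xi_n$ be the variables of $\mathcal F$. We may assume that each clause has three distinct variables. Add a variable $\xi_0$, and associate with each clause the equation
$$\xi_0(\xi_i+b_1)(\xi_j+b_2)(\xi_l+b_3)=0\pmod 2. \tag{9}$$
The constants are chosen so that the last three factors all equal one exactly when the clause is violated. The vector $\xi=0$ always solves this system. A solution with $\xi_0=1$ exists if and only if $\mathcal F$ is satisfiable.

*Encoding a solution.* Split each $\xi_i$, independently and uniformly, into $k+1$ bits with sum $\xi_i$ modulo 2. We call these bits shares. In (9), absorb each constant into the first term of its factor and expand. The equation becomes $\sum_{\nu\in\mathcal N}f_\nu=0$, where $\mathcal N=\{1,\dots,k+1\}^4$ and each $f_\nu$ depends on one share of each of the four variables.

For each clause take a separate complete graph on $\mathcal N$, place a bit $m_{\nu\nu'}$ on each edge, and impose the node equations
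$$\sum_{\nu'\ne\nu}m_{\nu\nu'}=f_\nu\pmod2,\qquad\nu\in\mathcal N. \tag{10}$$
On a connected graph, such a system is solvable exactly when its right sides sum to zero. In that case the bits outside a spanning tree are free and determine the others. Choose the edge bits uniformly among the solutions, independently for different clauses.

The *view* of a node consists of its four shares and its incident edge bits. The encoding $\tilde z$ has two kinds of coordinates.

- For each share $a$ there is a coordinate $z_a=(-1)^a$. The shares of $\xi_0$ come first, and the sign of the very first coordinate is reversed. Thus $\sigma=-(-1)^{\xi_0}$.
- For each node $\nu$ and each possible view $v$ that satisfies its node equation, there is a coordinate $z_{\nu,v}$. It equals $1$ if the view of $\nu$ is $v$, and $-1$ otherwise.

For fixed $k$, the number of coordinates is linear in the size of $\mathcal F$.

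*The moments do not depend on the solution.* Fix at most $k$ coordinates. Each is determined by one share or one view, so together they involve at most $k$ shares of each variable. These shares are independent and uniform, whatever $\xi$ is.

Now condition on all shares, and let $\mathcal S$ be the set of nodes involved in a given clause. Assign the edges meeting $\mathcal S$ in any way that satisfies (10) on $\mathcal S$. What remains is a system of the same type on the nonempty complete graph on $\mathcal N\setminus\mathcal S$, and its right sides sum to $\sum_{\nu\in\mathcal N}f_\nu=0$. All such assignments therefore have equally many extensions. So the edges meeting $\mathcal S$ are uniform on the solutions of the equations on $\mathcal S$, and these equations contain only shares already counted. Hence the joint law of the chosen coordinates does not depend on $\xi$.

*The sample.* The encoding of $\xi=0$ can be generated from fair bits, namely $k$ bits per variable and the edge bits outside spanning trees. Each coordinate depends on at most $d$ of these bits, where $d$ depends only on $k$. Drawing the bits from a $dk$-wise independent list gives a sample of polynomial size with the same moments up to order $k$. Consequently the encoding of every solution of (9) has its law in $\mathcal P_k$. This proves (a).

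*Every admissible law encodes solutions.* Let $\mathbb P\in\mathcal P_k$. A polynomial of degree at most two that is nonnegative on $\Omega$ and vanishes on the sample must vanish $\mathbb P$-almost surely. With $y_{\nu,v}=(1+z_{\nu,v})/2$, apply this to

- $1-z_m^2$, for every coordinate;
- $(\sum_vy_{\nu,v}-1)^2$, for every node;
- $y_{\nu,v}y_{\nu',v'}$, whenever the two views disagree on their common edge;
- $y_{\nu,v}(1\mp z_a)$, whenever the view $v$ prescribes $z_a=\pm1$.

Almost surely, then, $\tilde z$ is a sign vector that specifies shares and edge bits satisfying (10). Summing (10) over the nodes shows that the sums of the shares solve (9). If $\mathcal F$ is unsatisfiable, this forces $\xi_0=0$ and $\sigma=-1$. This proves (b). □

The main result now follows.

**Theorem 2** *Fix a rational $\rho\in(0,1)$ and assume (A1) and (A2). The approximation threshold of problem (P) is*

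- $\Gamma_1=1/(1-\rho^2)$ *in* $(\mathrm C_k)$, *for every fixed* $k\ge1$;
- $\gamma^*$ *in* $(\mathrm U_1)$;
- $\Gamma_k$ *in* $(\mathrm U_k)$, *for every fixed* $k\ge2$.

*The last lower bound needs only $k+1$ recourse variables.*

**Proof.** Theorem 1 gives the upper bounds, and Lemmas 6 and 7 give the first two lower bounds. For the third, take the sample of Lemma 9, with $h=e_1$ and $H(z)=H^{\rm cyc}_{k+1}(z_1,\dots,z_{k+1})$. By Lemma 8, the values of OPT in the satisfiable and unsatisfiable cases have ratio exactly $\Gamma_k$. □

**Remark 1** Theorem 2 of [22] also assumes that some $H_m$, $m\ge1$, is positive definite. This does not lower the thresholds. Add a coordinate $z_{Z+1}$, sampled as an independent unbiased sign, and replace $H(z)$ by
$$(1-\eta)H(z)+\eta(1+\rho z_{Z+1})H_0$$
for a small $\eta>0$. This preserves (A1). Since our hard recourse sets are cones, it changes $\psi$ by a factor $1+O(\eta)$. The hard instances in $(\mathrm C_1)$ and $(\mathrm U_1)$ then meet all hypotheses of that theorem except strong dual affine feasibility.

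The same constructions show the effect of letting $h$ and $T$ be random, as in [22].

**Corollary 1** *Keep (A1) and (A2), but allow $h$ and $T$ to be affine in $z$. Then every constant factor is NP-hard in $(\mathrm C_k)$, $k\ge1$. The threshold in $(\mathrm U_k)$, $k\ge2$, becomes $\Gamma_{k-2}$.*

**Proof.** With the data of Lemma 6, take
$$\psi(z)=\max_{\bar\alpha\in\mathcal K}\big\{\langle z,u\rangle-\tfrac12R(\bar\alpha)^2\big\}=\tfrac12\beta(z)^2.$$
The ratio between the two cases is at least $1/(\delta^2+2\delta^4)$, which is unbounded as $\delta\to0$.

In $(\mathrm U_k)$, the polynomial $r'Q_{k-2}(A(z))r$ has degree at most $k$ in $z$. By (2), the sample average therefore achieves $\Gamma_{k-2}$. For the lower bound, use the sample of Lemma 9 with
$$H(z)=H^{\rm cyc}_{k-1}(z_3,\dots,z_{k+1})\oplus H^{\rm cyc}_{k-1}(-z_3,z_4,\dots,z_{k+1})$$
and $h(z)=\frac12\big((z_1+z_2)e_1,\ (z_1-z_2)e_1\big)$. At a sign vector, $h(z)$ selects the block whose weights have product $\sigma(z)$. Lemma 8 gives the ratio $\Gamma_{k-2}$. □

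## 5 Concluding remarks

Without strong dual affine feasibility, a random Hessian satisfying (A1) still admits safe conic approximations whose quality does not depend on the dimensions. In the three classes studied here, no polynomial-time method improves on the factors of Theorem 1 unless P = NP. This covers all decision rule schemes and conic relaxations that can be built and solved in polynomial time.

Two questions on unconstrained recourse remain open. If only the mean is prescribed and it may be any point of the box, our bounds are $\gamma^*$ from below and $\Gamma_1$ from above. For $k\ge2$, the moments in Lemma 9 depend on the formula, and we do not know the threshold when they are required to be those of independent signs.
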